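\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A Self-Tuning Augmented Lagrangian Method\\ That Converges with Any Descent Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the augmented Lagrangian method (ALM) needs neither a stopping criterion nor any information about the solver of its subproblems. Our method keeps the penalty $c$ fixed, calls the solver once per multiplier update, and tunes the dual step size from the constraint residuals alone. Suppose that a call started at optimality gap $t$ decreases the subproblem objective by $\omega(t)$ in expectation, where $\omega$ is unknown and may be arbitrarily small. On convex problems with a compact domain and a nonempty bounded multiplier set, the dual iterates approach that set almost surely. Given a multiplier bound $\Lambda$, accuracy $\cO(\eps)$ is reached after $\widetilde{\cO}(\Lambda^2/(c\,\omega(\eps)))$ calls, even without convexity. Up to one logarithmic factor, this is optimal among all outer loops with penalty $c$, for every $\omega$ simultaneously. Under dual quadratic growth, a second step size rule converges linearly with every linearly convergent solver, which no predetermined schedule can do. As applications, we obtain a convergent multi-block ADMM with an unmodified Gauss--Seidel sweep, and a linearly convergent Robbins-Monro type ALM that does not require a strongly concave dual.
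\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the constrained problem
\begin{equation}\label{P}
\min_{x\in X}\ f(x)\qquad\text{s.t.}\quad h(x)\in\cC,
\end{equation}
where $X\subset\R^n$ is compact, $f:X\to\R$ and $h:X\to\R^M$ are continuous, and $\cC$ is a closed convex cone, for example $\R^M_-$ or $\{0\}$. We assume that \eqref{P} is feasible, and write $f^*$ and $X^*$ for its optimal value and solution set. The objective may be an expectation $f(x)=\E_\xi(F(x,\xi))$ that cannot be evaluated.

The augmented Lagrangian method (ALM) alternates between minimizing an augmented Lagrangian over $X$ and updating a multiplier. In large problems, the minimization is often replaced by a few steps of an inner solver. Here are three examples.

\textbf{Stochastic gradient steps}. The solver samples the objective and the constraints and takes a projected gradient step. Testing the accuracy of the result is much more expensive than the step itself.

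\textbf{Multi-block ADMM}. The solver minimizes once over each of $m$ blocks of variables. For $m\ge3$, this direct extension of the alternating direction method of multipliers (ADMM) can diverge \cite{CHYY}.

\textbf{Conditional gradient steps}. The solver minimizes a linear function over $X$ and performs a line search. Even on a fixed subproblem, it generally converges only sublinearly.

Each of these solvers makes some progress, but none solves the subproblem to a known accuracy. We ask whether progress alone is enough, and how much of it is needed.

The classical theory controls the inexactness by summable tolerances \cite{Rock76} or by a relative error test \cite{ES}. Recent complexity results, including parameter-free ones, also use inner termination tests \cite{BL,SGW}. Wang and Ding \cite{WD} point out that such tests are impractical for stochastic problems. Their Robbins-Monro ALM (RMALM) prescribes a geometrically increasing number of stochastic gradient steps and has complexity $\cO(\eps^{-1-q})$ for any $q>0$. They assume a strongly convex objective, a strongly concave dual and a Lipschitz condition on the KKT mapping, and their schedule depends on the dual modulus. Weaker dual assumptions and nonconvex problems are among their open questions. Li and Qu \cite{LQ} allow any linearly convergent inner solver, but its rate must be known and the penalty tends to infinity.

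Methods with a fixed inner budget have mostly been analyzed one solver at a time. This includes stochastic gradient steps \cite{Xu,BDL} and conditional gradient steps \cite{GPL,YFC}. For multi-block ADMM, a sufficiently small or a diminishing dual step size gives convergence under structural assumptions that imply an error bound \cite{HL,BSUM}. For linear saddle point systems, the nonlinear inexact Uzawa method admits a general solver, provided that it is accurate enough \cite{BPV}. We know of no earlier multiplier rule that is proved to work, at a near-optimal rate, with every descent solver.

Our approach rests on an energy balance. A dual step of size $\lambda$ along the residual $r$ raises the augmented Lagrangian by at most $\lambda\|r\|^2$, and this amount is observable. We choose the step sizes so that the total increase grows only logarithmically. Then the total decrease made by the solver is also logarithmic, so most subproblem gaps must be small, although none is ever measured. Our contributions are as follows.
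\begin{itemize}
\item[1)] We prove convergence on convex problems for an arbitrary deterministic or randomized descent solver, with any fixed penalty and no knowledge of problem constants (Theorem~\ref{thm:as}).
\item[2)] We determine, up to a logarithmic factor, the number of solver calls needed on problems that have an augmented Lagrange multiplier, convex or not. One rule attains this number for all solvers (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For slow solvers, the lower bound holds on linear programs, even if every stopping criterion can be checked for free.
\item[3)] Under dual quadratic growth, we obtain linear convergence for every contraction factor of the solver, without knowing that factor (Theorem~\ref{thm:linear}). Predetermined inner budgets and step sizes cannot achieve this (Proposition~\ref{prop:schedule}).
\item[4)] We show that the direct multi-block ADMM converges with our dual step size, without strong convexity, a rank condition on the blocks or an error bound (Corollary~\ref{cor:admm}). For smooth problems over a polytope, we remove the dual assumptions of \cite{WD} (Corollary~\ref{cor:rm}).
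\end{itemize}

Several ingredients come from earlier work. Gains that decrease with accumulated squared errors are used in adaptive integral control \cite{LT} and in AdaGrad \cite{DHS}, including its minimax variant \cite{TiAda}. Our second rule is in the spirit of switching adaptive control \cite{FB}. We also use the regret inequality of online gradient ascent \cite{Zink}, multiplier safeguards \cite{ABMS}, the two-time-scale viewpoint \cite{Borkar}, and the joint tracking of primal and dual errors in \cite{HL}.

Section~\ref{sec:dalm} introduces the method and proves its almost sure convergence. Section~\ref{sec:sdalm} contains the complexity bounds and the linear rate. Section~\ref{sec:app} gives the applications, and Section~\ref{sec:concl} concludes.

\section{DALM: Descent augmented Lagrangian method}\label{sec:dalm}

Let $\cC^\circ$ be the polar cone of $\cC$, and let $\Pi$ denote metric projection. Put
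\[
\cP:=\{(x,u)\mid x\in X,\ h(x)-u\in\cC\}.
\]
We call \eqref{P} \emph{convex} if $X$, $f$ and $\cP$ are convex. This covers convex inequalities and affine equalities. Fix $c>0$. The augmented Lagrangian function is
\begin{equation}\label{L}
\begin{aligned}
L(x,y)&:=\min_{u:\,(x,u)\in\cP}\Big\{f(x)+\ip yu+\frac c2\|u\|^2\Big\}\\
&\;=f(x)+\frac{1}{2c}\big(\|\Pi_{\cC^\circ}(y+ch(x))\|^2-\|y\|^2\big).
\end{aligned}
\end{equation}
The minimum is attained at the \emph{residual}
\[
r(x,y):=\frac1c\big(\Pi_{\cC^\circ}(y+ch(x))-y\big).
\]
Define the dual function, the dual gap and the subproblem gap by
\[
g(y):=\min_{x\in X}L(x,y),\qquad D(y):=f^*-g(y),\qquad G(x,y):=L(x,y)-g(y).
\]
Both gaps are nonnegative, and $D$ is convex. Using $u=r(x,y)$ in the definition of $L(x,y')$ gives
\begin{equation}\label{concave}
L(x,y')\le L(x,y)+\ip{r(x,y)}{y'-y}.
\end{equation}
For $y\in\cC^\circ$ we have $\|r(x,y)\|\le H:=\max_X\|h\|$. Hence $L(x,\cdot)$ and $g$ are $H$-Lipschitz on $\cC^\circ$.

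Choose $\Lambda>0$, and let $Y$ be either $\cC^\circ$ or $\{y\in\cC^\circ\mid\|y\|\le\Lambda\}$. Starting from $x^0\in X$, $y^0=0$ and $b_{-1}=4$, the $k$-th iteration of the DALM is
\begin{subequations}\label{dalm}
\begin{align}
&x^{k+1}\in X\text{ is the output of one solver call on }L(\cdot,y^k)\text{, started at }x^k,\\
&r^k=r(x^{k+1},y^k),\\
&b_k=b_{k-1}+\frac{c^2\|r^k\|^2}{16\Lambda^2},\label{ruleA}\\
&y^{k+1}=\Pi_Y(y^k+\lambda_kr^k),\qquad\lambda_k:=c/b_k.
\end{align}
\end{subequations}
The projection has no effect when $Y=\cC^\circ$, and the classical update corresponds to $b_k\equiv1$. The outer loop never evaluates $f$ or a derivative.

We next state our only requirement on the solver. A \emph{modulus} is a function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\eta_t:=\omega(t)/t$ is nondecreasing in $t>0$ with values in $(0,1]$. Every modulus satisfies
\begin{equation}\label{split}
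t\le\eps+\omega(t)/\eta_\eps\qquad\forall\,t\ge0,\ \eps>0.
\end{equation}

\begin{assumption}\label{ass:solver}
There are a modulus $\omega$ and constants $\nu_k\ge0$ such that, for each $k$,
\[
\E\big(L(x^{k+1},y^k)\mid\cF^k\big)\le L(x^k,y^k)-\omega\big(G(x^k,y^k)\big)+\nu_k,
\]
where $\cF^k$ is the $\sigma$-algebra generated by the history before the $k$-th call.
\end{assumption}

A linearly convergent solver has $\omega(t)=\eta t$. On smooth convex subproblems, the solvers in Section~\ref{sec:intro} have $\omega(t)$ of order $t^2$. The terms $\nu_k$ allow for sampling noise.

The assumption asks for no particular speed. Suppose that $Y$ is bounded, and consider any continuous solver map that never increases $L(\cdot,y)$ and decreases it at every nonminimizer. By compactness, its least decrease $\omega_0(t)$ over $\{G\ge t\}$ is positive for $t>0$. Assumption~\ref{ass:solver} then holds with $\nu_k=0$ and $\omega(t)=t\min\{1,\omega_0(t)/\bar G\}$, where $\bar G>0$ bounds $G$ on $X\times Y$.

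Throughout, we write
\[
G_k:=G(x^k,y^k),\qquad e_k:=G(x^{k+1},y^k),\qquad D_k:=D(y^k).
\]
Thus $\E(e_k\mid\cF^k)\le G_k-\omega(G_k)+\nu_k$, and
\begin{equation}\label{identity}
f(x^{k+1})-f^*+\ip{y^k}{r^k}+\frac c2\|r^k\|^2=e_k-D_k.
\end{equation}
The next two lemmas hold for any choice of $b_k\ge4$.

\begin{lemma}\label{lem:basic}
For each $k$ and each $v\in Y$,
\begin{gather}
L(x^{k+1},y^{k+1})\le L(x^{k+1},y^k)+\lambda_k\|r^k\|^2,\label{energy}\\
f(x^{k+1})-f^*+\ip v{r^k}+\frac{3c}8\|r^k\|^2\le e_k-D_k+\frac{\|y^k-v\|^2-\|y^{k+1}-v\|^2}{2\lambda_k}.\label{regret}
\end{gather}
\end{lemma}
\begin{proof}
Since $\|y^{k+1}-y^k\|\le\lambda_k\|r^k\|$, inequality \eqref{energy} follows from \eqref{concave}. Expanding $\|y^{k+1}-v\|^2\le\|y^k+\lambda_kr^k-v\|^2$ gives
\[
\ip{v-y^k}{r^k}\le\frac{\|y^k-v\|^2-\|y^{k+1}-v\|^2}{2\lambda_k}+\frac{\lambda_k}2\|r^k\|^2.
\]
Adding \eqref{identity} and using $\lambda_k\le c/4$ proves \eqref{regret}.
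\end{proof}

Suppose now that \eqref{P} is convex. Then $p(u):=\min\{f(x)\mid(x,u)\in\cP\}$ is a closed proper convex function, and $g(y)=\min_u\{p(u)+\ip yu+\frac c2\|u\|^2\}$. Hence $D(y)=0$ if and only if $-y\in\partial p(0)$, that is, if and only if $y$ is a Lagrange multiplier:
\begin{equation}\label{mult}
f(x)+\ip yu\ge f^*\qquad\forall\,(x,u)\in\cP.
\end{equation}
Put $Y^*:=\{y\in Y\mid D(y)=0\}$ and $Q_k:=\frac12\dist^2(y^k,Y^*)$.

\begin{lemma}\label{lem:convex}
Suppose that \eqref{P} is convex and $Y^*\ne\emptyset$. Then, for each $k$,
\begin{align}
Q_{k+1}&\le Q_k+\lambda_k\Big(e_k-D_k-\frac{3c}8\|r^k\|^2\Big),\label{Q}\\
c^2\|r^k\|^2&\le4ce_k+8Q_k,\label{res}\\
\sqrt{G_{k+1}}&\le\sqrt{e_k}+\lambda_k\|r^k\|/\sqrt{2c}.\label{track}
\end{align}
If $f$ is $\mu$-strongly convex and $x^*$ solves \eqref{P}, then also $\frac\mu2\|x^{k+1}-x^*\|^2\le e_k+Q_k/c$.
\end{lemma}
\begin{proof}
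Let $v=\Pi_{Y^*}(y^k)$ and $\Gamma=f(x^{k+1})-f^*+\ip v{r^k}$. By \eqref{mult}, $\Gamma\ge0$, so \eqref{regret} gives \eqref{Q}. By \eqref{identity},
\[
\Gamma+\frac c2\|r^k\|^2\le e_k+\|r^k\|\sqrt{2Q_k}.
\]
Young's inequality yields both \eqref{res} and $\Gamma\le e_k+Q_k/c$. In the strongly convex case, $\Gamma\ge\frac\mu2\|x^{k+1}-x^*\|^2$, because $(x^*,0)$ minimizes $f(x)+\ip vu$ over $\cP$.

Let $\hat u$ minimize the $c$-strongly convex function $p(u)+\ip{y^k}u+\frac c2\|u\|^2$. This function is at least $g(y^k)+\frac c2\|u-\hat u\|^2$. With $w=y^{k+1}-y^k$, it follows that
\[
e_k\ge\frac c2\|r^k-\hat u\|^2\qquad\text{and}\qquad g(y^{k+1})\ge g(y^k)+\ip{\hat u}w-\frac{\|w\|^2}{2c}.
\]
Together with \eqref{concave}, these give
\[
G_{k+1}\le e_k+\ip{r^k-\hat u}w+\frac{\|w\|^2}{2c}\le\Big(\sqrt{e_k}+\frac{\|w\|}{\sqrt{2c}}\Big)^2,
\]
which proves \eqref{track}.
\end{proof}

In the following theorem, one may take $Y=\cC^\circ$ with arbitrary $c$ and $\Lambda$. For inequality constraints, the hypothesis on $Y^*$ then follows from Slater's condition. Boundedness of the multipliers $y^k$ is part of the conclusion.

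\begin{theorem}\label{thm:as}
Suppose that \eqref{P} is convex, $Y^*$ is nonempty and bounded, and Assumption~\ref{ass:solver} holds with $\sum_k\nu_k<\infty$. Then the iterates of \eqref{dalm} satisfy
\[
\dist(y^k,Y^*)\to0\ \text{ almost surely}\qquad\text{and}\qquad\E\big(\dist^2(x^k,X^*)\big)\to0.
\]
\end{theorem}
\begin{proof}
Since $\|r^k\|\le H$, we have $b_k=\cO(k)$ and $\sum_k\lambda_k=\infty$. On every sample path,
\begin{equation}\label{sq}
\sum_{k\ge0}\lambda_k^2\|r^k\|^2=16\Lambda^2\sum_{k\ge0}\frac{b_k-b_{k-1}}{b_k^2}\le4\Lambda^2.
\end{equation}
In particular, $\|y^{k+1}-y^k\|\le2\Lambda$. Put $\delta_k:=2H\|y^{k+1}-y^k\|$. Then $\delta_k\le4H\Lambda$, $\delta_k\to0$ and $|G_{k+1}-e_k|\le\delta_k$.

\emph{Step 1: an energy estimate.} For $R>0$, let $T:=\inf\{k\mid\|y^k\|>R\}$ and $\tilde L:=L-g(0)+H(R+2\Lambda)$. Then $\tilde L(\cdot,y^k)\ge0$ for $k\le T$. For $k<T$, inequality \eqref{energy} and $\lambda_k\le\lambda_{k-1}$ give
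\[
\lambda_k\tilde L(x^{k+1},y^{k+1})\le\lambda_{k-1}\tilde L(x^{k+1},y^k)+\lambda_k^2\|r^k\|^2.
\]
Both $\lambda_{k-1}$ and $\{k<T\}$ are $\cF^k$-measurable. Applying Assumption~\ref{ass:solver}, summing and using \eqref{sq}, we obtain
\begin{equation}\label{stopped}
\E\Big(\sum_{k<T}\lambda_{k-1}\omega(G_k)\Big)\le\frac c4\Big(\tilde L(x^0,0)+\sum_k\nu_k\Big)+4\Lambda^2\le C_1(1+R),
\end{equation}
where $C_1$ does not depend on $R$.

\emph{Step 2: boundedness.} The convex function $D$ has a nonempty compact zero set in $Y$. Therefore
\[
q(s):=\frac{cs}4+\max\Big\{\frac12\dist^2(y,Y^*)\;\Big|\;y\in Y,\ D(y)\le s\Big\}
\]
is finite and tends to $0$ as $s\downarrow0$. By \eqref{Q} and \eqref{split}, for every $\eps>0$,
\begin{equation}\label{drift}
Q_{k+1}\le Q_k+\lambda_k(\eps+\delta_k-D_k)+\lambda_k\omega(G_{k+1})/\eta_\eps.
\end{equation}
Distinguishing the cases $D_k>s$ and $D_k\le s$, we get
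\begin{equation}\label{maxrec}
Q_{k+1}\le\max\{Q_k,q(s)\}+\lambda_k\omega(G_{k+1})/\eta_\eps\qquad\text{whenever }\eps+\delta_k\le s.
\end{equation}
The choice $\eps=1$, $s=1+4H\Lambda$ gives
\[
Q_k\le\max\{Q_0,q(s)\}+\eta_1^{-1}\sum_{j\le k}\lambda_{j-1}\omega(G_j)\qquad\forall\,k.
\]
If $T<\infty$, then $\|y^{T-1}\|\ge R-2\Lambda$, so $Q_{T-1}\ge R^2/4$ for large $R$. Markov's inequality and \eqref{stopped} show that $\mathbb P(T<\infty)=\cO(1/R)$. Letting $R\to\infty$, we conclude that, almost surely, $\{y^k\}$ is bounded and $\sum_k\lambda_k\omega(G_{k+1})<\infty$.

\emph{Step 3: dual convergence.} Fix such a path and $\eps>0$. For large $k$ we have $\delta_k\le\eps$. Since $\sum_k\lambda_k=\infty$, inequality \eqref{drift} forces $D_k\le3\eps$ infinitely often. Starting \eqref{maxrec} with $s=3\eps$ at such indices gives $\limsup_kQ_k\le q(3\eps)$. Hence $Q_k\to0$.

\emph{Step 4: primal convergence.} By Assumption~\ref{ass:solver} and \eqref{split},
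\[
\E(G_{k+1})\le(1-\eta_\eps)\E(G_k)+\eta_\eps\eps+\nu_k+\E(\delta_k).
\]
The last two terms tend to zero and $\eps$ is arbitrary. Thus $\E(G_k)\to0$ and $\E(e_k)\to0$. By \eqref{res}, $r^k\to0$ in probability, and then \eqref{identity} gives $f(x^{k+1})\to f^*$ in probability. Since $\dist(h(x^{k+1}),\cC)\le\|r^k\|$ and $X$ is compact, $\dist(x^k,X^*)\to0$ in probability, and hence in mean square.
\end{proof}

\section{SDALM: Safeguarded descent augmented Lagrangian method}\label{sec:sdalm}

We now turn to nonasymptotic bounds. In this section $Y=\{y\in\cC^\circ\mid\|y\|\le\Lambda\}$, and we call the resulting method the SDALM. Convexity is replaced by the following assumption.

\begin{assumption}\label{ass:mult}
There is $y^*\in\cC^\circ$ with $\|y^*\|\le\Lambda/2$ such that
\[
f(x)+\ip{y^*}u+\frac c8\|u\|^2\ge f^*\qquad\forall\,(x,u)\in\cP.
\]
\end{assumption}

For a convex problem, any Lagrange multiplier of norm at most $\Lambda/2$ qualifies. In general, $y^*$ is an augmented Lagrange multiplier for the penalty $c/4$; see \cite{Rock74} for existence results. Note that Assumption~\ref{ass:solver} refers to the global subproblem gap, so it is a real restriction for nonconvex problems. It holds, for example, for gradient steps under a Polyak--\L ojasiewicz inequality.

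\subsection{Complexity analysis of SDALM}

After $K$ calls, let $\bar f$, $\bar r$ and $\bar x$ be the averages of $f(x^{k+1})$, $r^k$ and $x^{k+1}$ over $0\le k<K$. We measure the error by
\begin{equation}\label{err}
\cE_K:=\bar f-f^*+\Lambda\dist(\bar r,\cC)+\frac c{4K}\sum_{k<K}\|r^k\|^2.
\end{equation}
Since $\ip{y^*}{\bar r}\le\frac\Lambda2\dist(\bar r,\cC)$, Assumption~\ref{ass:mult} implies
\begin{equation}\label{errlow}
\frac\Lambda2\dist(\bar r,\cC)+\frac c{8K}\sum_{k<K}\|r^k\|^2\le\cE_K\qquad\text{and}\qquad|\bar f-f^*|\le\cE_K.
\end{equation}
In the convex case, $(\bar x,\bar r)\in\cP$. Hence $|f(\bar x)-f^*|\le\cE_K$ and $\dist(h(\bar x),\cC)\le2\cE_K/\Lambda$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:solver} and~\ref{ass:mult} hold. Then, for every $K\ge1$ and every $\eps>0$,
\begin{equation}\label{upper}
\E(\cE_K)\le2\eps+\frac{2}{\eta_\eps K}\Big(G_0+2\sum_{k<K}\nu_k+\frac{16\Lambda^2}c\ln\frac4{\eta_\eps}\Big).
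\end{equation}
In particular, if $\nu_k\equiv0$, then $\E(\cE_K)\le4\eps$ for all
\[
K\ge\frac1{\omega(\eps)}\Big(G_0+\frac{16\Lambda^2}c\ln\frac{4\eps}{\omega(\eps)}\Big).
\]
\end{theorem}
\begin{proof}
Write $B=\Lambda^2/c$, $N=\sum_{k<K}\nu_k$, $\eta=\eta_\eps$ and $Z=K\E(\cE_K)/B$.

For $v\in Y$ we have $\|y^0-v\|\le\Lambda$ and $\|y^k-v\|\le2\Lambda$. Summation by parts and \eqref{ruleA} give
\[
\sum_{k<K}\frac{\|y^k-v\|^2-\|y^{k+1}-v\|^2}{2\lambda_k}\le2B+2B(b_{K-1}-b_{-1})=2B+\frac c8\sum_{k<K}\|r^k\|^2.
\]
Sum \eqref{regret} and maximize over $v$, using $\max_{v\in Y}\ip v{\bar r}=\Lambda\dist(\bar r,\cC)$. This yields $K\cE_K\le2B+\sum_{k<K}e_k$. Since $\E(e_k)\le\E(G_k)+\nu_k$, it follows from \eqref{split} that
\begin{equation}\label{u1}
BZ\le2B+N+K\eps+\frac1\eta\sum_{k<K}\E(\omega(G_k)).
\end{equation}

We next bound the last sum. By \eqref{ruleA} and \eqref{errlow}, the total increase allowed by \eqref{energy} is
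\[
\sum_{k<K}\lambda_k\|r^k\|^2=16B\sum_{k<K}\frac{b_k-b_{k-1}}{b_k}\le16B\ln\frac{b_{K-1}}4\le16B\ln\Big(1+\frac{K\cE_K}{8B}\Big).
\]
Moreover, $L(x^0,y^0)\le f^*+G_0$, while Assumption~\ref{ass:mult} gives
\[
L(x^K,y^K)\ge f^*+\min_u\Big\{\ip{y^K-y^*}u+\frac{3c}8\|u\|^2\Big\}\ge f^*-\frac32B.
\]
Summing \eqref{energy} and the inequality of Assumption~\ref{ass:solver}, and applying Jensen's inequality, we obtain
\begin{equation}\label{u2}
\sum_{k<K}\E(\omega(G_k))\le G_0+\frac32B+N+16B\ln(1+Z/8).
\end{equation}

Finally, the tangent bound $\ln t\le\ln(4/\eta)+\eta t/4-1$ gives
\[
\frac{16}\eta\ln(1+Z/8)\le\frac{16}\eta\Big(\ln\frac4\eta-1\Big)+4+\frac Z2.
\]
Combining this with \eqref{u1}, \eqref{u2} and $\eta\le1$, we get
\[
\frac{BZ}2\le K\eps+\frac1\eta\Big(G_0+2N+16B\ln\frac4\eta\Big)+B\Big(6-\frac{29}{2\eta}\Big).
\]
The last term is negative, which proves \eqref{upper}.
\end{proof}

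The method uses none of $\omega$, $\eps$ and $K$. Suppose that the noise is summable. If $\omega(t)=\eta t$, letting $\eps\downarrow0$ gives the $\cO(1/K)$ rate of the exact ALM, however small $\eta$ is. If $\omega(t)$ is of order $t^q$ with $q>1$, the same method has the rate $\cO((\ln K/K)^{1/q})$.

\subsection{Lower bounds}

An \emph{outer loop} is any procedure, possibly randomized, that makes $K$ solver calls with penalty $c$. It may know $\omega$, $\eps$ and $K$. For each call, it chooses any $y\in\R^M$ and a starting point among $x^0$ and the earlier outputs. It sees the output together with its values of $f$ and $h$. At the end, it returns a probability distribution $\pi$ on $x^0$ and the outputs.

Our instances have $\cC=\{0\}$, and the error is
\[
\cE(\pi):=\E_\pi f-f^*+\Lambda\|\E_\pi h\|+\frac c4\E_\pi\|h\|^2.
\]
For the uniform distribution on the outputs, this equals \eqref{err}. The proof below adapts the hidden-sign technique of \cite{NY} and the sparsity argument of \cite{Jaggi,Lan}.

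\begin{theorem}\label{thm:lower}
Let $\omega$ be a modulus with $\omega(t)\le t/2$, let $0<\eps\le\Lambda^2/(8c)$, and let
\[
K\le\frac{\Lambda^2}{64\,c\,\omega(16\eps)}.
\]
\begin{itemize}
\item[(i)] For every outer loop, there are a problem and a solver satisfying Assumptions~\ref{ass:solver} and~\ref{ass:mult}, with $\nu_k\equiv0$ and $G_0=4\eps$, such that $\E(\cE(\pi))\ge\eps$.
\item[(ii)] If $\omega(t)/t^2$ is nondecreasing on $(0,8\eps]$, the problem can be taken to be a linear program. In this case, the bound holds even if the outer loop knows the problem and all gaps exactly and may form convex combinations of the available points.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\gamma=4\eps$, $\sigma=\sqrt{2\gamma/c}$ and $M=\lfloor\Lambda^2/(8c\eps)\rfloor$. Then $M\ge\Lambda^2/(16c\eps)$ and $c\sigma\sqrt M\le\Lambda$. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\R^M$.

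(i) Draw $s$ uniformly from $\{-1,1\}^M$. Points are pairs $(u,t)\in\R^M\times\R$, with $h(u,t)=u$ and $f(u,t)=t$. The set $X$ consists of the solution $(0,0)$, the initial point $x^0=(0,\gamma)$, and
\[
p_i=(\sigma s_i\mathbf e_i,-\gamma),\qquad d_i^\pm=(\pm\sigma\mathbf e_i,\gamma),\qquad i=1,\dots,M.
\]
Thus $f^*=0$ and $G_0=\gamma$. Let $y^*=c\sigma s/2$. Then $\|y^*\|\le\Lambda/2$ and $t+\ip{y^*}u\ge0$ on $X$, so Assumption~\ref{ass:mult} holds. Moreover, $t+\ip{y^*}u+\frac c4\|u\|^2\ge\gamma/2$ at every point other than the solution. Hence $\cE(\pi)\ge0$ always, and $\cE(\pi)\ge\gamma/2$ unless the solver has returned the solution.

We have $L(p_i,y)=\sigma s_iy_i$ and $L(d_i^\pm,y)=2\gamma\pm\sigma y_i$. Let $d(y)$ be a best point among the $d_i^\pm$, chosen independently of $s$. Since $g(y)\ge-\sigma\|y\|_\infty$, the number $U:=L(x,y)+\sigma\|y\|_\infty$ is at least $G(x,y)$. On input $(x,y)$, the solver acts as follows.
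\begin{itemize}
\item If $U\ge4\gamma$, it returns $d(y)$. The decrease is $U-2\gamma\ge G(x,y)/2$.
\item If $U<4\gamma$, it returns $x$ with probability $1-\eta_{4\gamma}$. Otherwise, it inspects the signs $s_i$ in order of decreasing $|y_i|$, with ties broken by index, and stops at the first $i$ with $s_iy_i\le0$. Its candidate is $p_i$, or $(0,0)$ if there is no such $i$. It returns the better of the candidate and $d(y)$, which is a global minimizer of $L(\cdot,y)$. The expected decrease is $\eta_{4\gamma}G(x,y)\ge\omega(G(x,y))$.
\end{itemize}
So Assumption~\ref{ass:solver} holds.

The outputs depend on $s$ only through the inspected signs. Given the history, the other signs therefore remain independent and uniform. Each newly inspected sign stops the scan with probability at least $1/2$, so a call inspects at most $2\eta_{4\gamma}$ new signs in expectation. The solution can be returned only after all $M$ signs have been inspected. This has probability at most $2\eta_{4\gamma}K/M\le1/2$. Thus the expected error is at least $\gamma/4=\eps$ on average over $s$, and hence for some $s$.

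(ii) Let $\Delta$ be the unit simplex in $\R^M$, with center $z^0$. Take
\[
X=\Delta\times[0,\gamma],\qquad f(z,t)=t,\qquad h(z,t)=\sigma(z-z^0),\qquad x^0=(z^0,\gamma).
\]
Then $f^*=0$, $y^*=0$ is a multiplier, and $G_0=\gamma$.

On input $(x,y)$, let $G=G(x,y)$ and let $(\hat z,0)$ minimize $L(\cdot,y)$. If $G=0$, the solver returns $x$. If $G\ge2\gamma$, it returns $(\hat z,\gamma)$, whose gap is $\gamma\le G/2$.

Suppose that $0<G<2\gamma$, and put $j=\lceil2\gamma/G\rceil\le4\gamma/G$. Let $z'$ be the mean of $j$ independent vertices of $\Delta$ drawn with probabilities $\hat z$. Since $L$ is quadratic in $z$ with Hessian $2\gamma I$, the expected gap of $(z',0)$ is at most $\gamma/j\le G/2$. Hence some point $(z',0)$ has at most $j$ nonzero coordinates and gap at most $G/2$. The solver returns this point with probability $2\omega(G)/G$, and returns $x$ otherwise. Again Assumption~\ref{ass:solver} holds.

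Let $J$ be the union of the supports of the sparse points so returned. In expectation, each call adds at most $8\gamma\omega(G)/G^2\le2\omega(2\gamma)/\gamma$ indices. Therefore $\E|J|\le M/8$, and $|J|\le M/4$ with probability at least $1/2$.

On this event, let $(z,t)$ be the mean of $\pi$. It is a convex combination of points with last coordinate $\gamma$ and points supported on $J$ with last coordinate $0$. If $t\ge\gamma/2$, then $\cE(\pi)\ge\gamma/2$. Otherwise $\sum_{i\in J}(z_i-1/M)\ge1/4$, and the Cauchy--Schwarz inequality gives
\[
\cE(\pi)\ge\Lambda\sigma\|z-z^0\|\ge\frac{\Lambda\sigma}{2\sqrt M}\ge\gamma.
\]
Since $\cE(\pi)\ge0$ always, $\E(\cE(\pi))\ge\gamma/4=\eps$.
\end{proof}

For $G_0=\cO(\Lambda^2/c)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to absolute constants in $\eps$ and $K$ and the factor $\ln(4\eps/\omega(\eps))$. In the setting of part (ii), even a free and exact stopping criterion can save no more than this factor in the worst case.

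\subsection{Linear convergence}

The rule \eqref{ruleA} hardly reacts to residuals that are square summable but decay slowly. To obtain a linear rate, we replace it by
\begin{equation}\label{ruleB}
b_k=\min\big\{b\ge b_{k-1}\;\big|\;c^2\|r^k\|^2\le\Lambda^2\exp(b-k/b^2)\big\}.
\end{equation}
This is well defined because $b-k/b^2$ increases continuously to infinity. We use the following growth condition, which allows nonunique multipliers.

\begin{assumption}\label{ass:growth}
Problem \eqref{P} is convex, $Y^*\ne\emptyset$, and there is $\alpha>0$ such that $D(y)\ge\frac\alpha2\dist^2(y,Y^*)$ for all $y\in Y$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Suppose that Assumption~\ref{ass:growth} holds, and that Assumption~\ref{ass:solver} holds with $\omega(t)=\eta t$ and $\nu_k\le\bar\nu e^{-\eta k}$. Run the SDALM with \eqref{ruleB}, and put $A:=\Lambda^2+Q_0+cG_0+c\bar\nu$. Then, for every $\beta\ge\max\{8/\eta,\,2/(\alpha c)\}$, with probability at least $1-\beta^7e^{-\beta/2}A/\Lambda^2$,
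\begin{equation}\label{lin}
c^2\|r^k\|^2\le4ce_k+8Q_k\le\Lambda^2\exp(\beta-k/\beta^2)\qquad\forall\,k\ge0.
\end{equation}
In particular, almost surely, $y^k$ converges R-linearly to a multiplier. If $f$ is strongly convex, then almost surely $x^k$ converges R-linearly to $x^*$.
\end{theorem}
\begin{proof}
By \eqref{track} and Young's inequality,
\[
G_{k+1}\le\Big(1+\frac\eta2\Big)e_k+\frac{3}{2\eta c}\lambda_k^2\|r^k\|^2.
\]
Define $Z_k:=Q_k+4\lambda_{k-1}G_k/\eta$. Using \eqref{Q}, $D_k\ge\alpha Q_k$ and $\lambda_k\le\lambda_{k-1}$, we obtain
\begin{equation}\label{Z}
Z_{k+1}\le(1-\alpha\lambda_k)Q_k+\lambda_{k-1}\Big(3+\frac4\eta\Big)e_k+\frac{c^2\|r^k\|^2}{b_k}\Big(\frac6{\eta^2b_k^2}-\frac38\Big).
\end{equation}
If $b_k\ge4/\eta$, the last term is nonpositive. Otherwise $4\le b_k\le\beta/2$, and \eqref{ruleB} bounds it by $\frac{1}{64}\beta^2\Lambda^2e^{\beta/2-4k/\beta^2}$. So this term is geometrically small, whether or not the step size is small enough for the solver.

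Let $T:=\inf\{k\mid b_k>\beta\}$ and $z_k:=\E(Z_k\mathbf 1_{\{k\le T\}})$. The event $\{k\le T\}$ belongs to $\cF^k$. For $k<T$ we have $\alpha\lambda_k\ge2/\beta^2$. Also,
\[
\Big(3+\frac4\eta\Big)(1-\eta)\le\frac4\eta\Big(1-\frac\eta4\Big),\qquad\frac\eta4\ge\frac2{\beta^2},\qquad\lambda_{k-1}\Big(3+\frac4\eta\Big)\nu_k\le\frac\beta4c\bar\nu e^{-4k/\beta^2}.
\]
Taking expectations in \eqref{Z} therefore gives
\[
z_{k+1}\le\Big(1-\frac2{\beta^2}\Big)z_k+\frac{\beta^2A}{32}e^{\beta/2-4k/\beta^2}.
\]
Since $z_0\le\beta A/8$, summing a geometric series yields $z_k\le\frac1{16}\beta^4Ae^{\beta/2-2k/\beta^2}$.

Put $\Theta_k:=4ce_k+8Q_k$. For $k\le T$ we have $b_{k-1}\le\beta$, and hence $4cG_k+8Q_k\le\beta Z_k$. Consequently,
\[
\E(\Theta_k\mathbf 1_{\{k\le T\}})\le\beta z_k+4c\nu_k\le\frac18\beta^5Ae^{\beta/2-2k/\beta^2}.
\]
Apply Markov's inequality and use $\sum_ke^{-k/\beta^2}\le2\beta^2$. With the stated probability, $\Theta_k\le\Lambda^2e^{\beta-k/\beta^2}$ for all $k\le T$. If $T$ were finite on this event, then \eqref{res} would make $b=\beta$ admissible in \eqref{ruleB} at $k=T$, a contradiction. This proves \eqref{lin}.

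Letting $\beta\to\infty$ shows that, almost surely, \eqref{lin} holds for some $\beta$. The remaining claims follow from $\|y^{k+1}-y^k\|\le c\|r^k\|/4$ and Lemma~\ref{lem:convex}.
\end{proof}

Any geometrically decreasing noise is covered, after decreasing $\eta$ if necessary. We next show that feedback is essential for this result. Consider step sizes $\lambda_k$ fixed in advance. Zero steps are allowed, so this includes all prescribed numbers of solver calls per subproblem.

\begin{proposition}\label{prop:schedule}
Consider $\min\{\frac12x^2-x\mid x\in[-1,1],\ x=0\}$ with $c=1$ and $Y=[-2,2]$, which satisfies Assumption~\ref{ass:growth}. For every fixed sequence $\{\lambda_k\}\subset[0,1]$, one of the following holds.
\begin{itemize}
\item[(i)] With the exact solver, $y^k$ does not converge R-linearly to the multiplier.
\item[(ii)] For some deterministic solver with $e_k\le\theta G_k$ and $\theta<1$, the sequence $(x^k,y^k)$ does not converge to the KKT point.
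\end{itemize}
\end{proposition}
\begin{proof}
The multiplier is $1$. Put $z=y-1$, so that $L=x^2+zx$, $z^0=-1$ and $D\ge z^2/5$ on $Y$. Let $a=\liminf_K\frac1K\sum_{k<K}\lambda_k$. The exact solver gives
\[
|z^K|=\prod_{k<K}(1-\lambda_k/2)\ge\exp\Big(-\sum_{k<K}\lambda_k\Big).
\]
Thus (i) holds if $a=0$.

Suppose that $a>0$, and take $\theta=e^{-a/3}>1/2$. Write $w=x+z/2$. If $|x|,|z|\le1/2$, the gap is $w^2$, and we let the solver return $-z/2-\sqrt\theta\,\mathrm{sgn}(z)|w|$, with $\mathrm{sgn}(0)=1$. Otherwise, it returns the midpoint of $x$ and the minimizer. In both cases $e_k\le\theta G_k$.

The state $(x^k,z^k)$ never equals $(0,0)$. Indeed, $x^{k+1}=0$ implies $z^{k+1}=z^k$, while $z^k=0\ne x^k$ implies $x^{k+1}\ne0$. If the state converged to $(0,0)$, then for all large $k$ we would have
\[
|w^{k+1}|=\sqrt\theta\,(1+\lambda_k/2)|w^k|+\lambda_k|z^k|/4.
\]
Since $\lambda_k>0$ infinitely often, $w^k\ne0$ for some such $k$. The bound $\ln(\sqrt\theta(1+\lambda_k/2))\ge\lambda_k/3-a/6$ then gives $|w^k|\to\infty$, a contradiction.
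\end{proof}

\section{Applications}\label{sec:app}

To apply the theorems, it suffices to bound the progress of one solver call on a fixed subproblem.

\subsection{Multi-block ADMM}

Consider
\begin{equation}\label{blocks}
\min\ \sum_{i=1}^mf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^mA_ix_i=a,\quad x_i\in X_i,
\end{equation}
where each $X_i$ is compact and convex and each $f_i$ is continuous and convex. A call is one sweep of exact block minimizations of $L(\cdot,y^k)$, in an order that may change from call to call. Let $d=\sum_i\mathrm{diam}(A_iX_i)>0$.

\begin{corollary}\label{cor:admm}
Apply \eqref{dalm} to \eqref{blocks}, with any number of blocks and any $c,\Lambda>0$.
\begin{itemize}
\item[(i)] If $a\in\mathrm{int}\sum_iA_iX_i$ and $Y=\R^M$, then $\dist(x^k,X^*)\to0$ and $\dist(y^k,Y^*)\to0$.
\item[(ii)] If $Y$ is the ball of radius $\Lambda$ and some multiplier has norm at most $\Lambda/2$, then $\cE_K=\cO(\sqrt{\ln K/K})$.
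\end{itemize}
\end{corollary}
\begin{proof}
Number the blocks in the order of the sweep. Let $x^+$ be its output, and put $\delta_i=A_i(x_i^+-x_i)$ and $V=L(x,y)-L(x^+,y)$. Optimality in each block gives $V\ge\frac c2\sum_i\|\delta_i\|^2$. It also gives, for all $u_i\in X_i$,
\[
f_i(u_i)-f_i(x_i^+)+\Big\langle y+ch(x^+)-c\sum_{j>i}\delta_j,\ A_i(u_i-x_i^+)\Big\rangle\ge0,
\]
where $h(x)=\sum_iA_ix_i-a$. Summing over $i$ and using the convexity of the penalty term, we get
\[
L(x^+,y)-L(u,y)\le cd\sum_j\|\delta_j\|\le d\sqrt{2mcV}.
\]
Hence $G(x,y)\le V+d\sqrt{2mcV}$. Assumption~\ref{ass:solver} therefore holds with $\nu_k=0$ and
\[
\omega(t)=\min\{t/2,\ t^2/(8mcd^2)\}.
\]
In case (i), $Y^*=-\partial p(0)$ is nonempty and bounded. The claims follow from Theorems~\ref{thm:as} and~\ref{thm:upper}.
\end{proof}

Variants that correct the primal iterate after each sweep are known to converge \cite{HTY}. Corollary~\ref{cor:admm}(i) shows that, on compact domains, changing the scalar dual step size is enough.

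\subsection{Stochastic convex optimization}

We return to the setting of \cite{WD}. Let $\cC=\R^M_-$, let $X$ be convex, and let $f$ and $h_1,\dots,h_M$ be convex with Lipschitz gradients on $X$. Let $Y$ be as in Section~\ref{sec:sdalm}, and suppose that some multiplier $y^*$ has norm at most $\Lambda/2$. Then $\nabla_xL(\cdot,y)$ has a Lipschitz constant $\ell$ on $X$ that is uniform in $y\in Y$.

The following lemma is a version of a familiar consequence of Hoffman's bound \cite{Hoffman}; compare \cite{HG}.

\begin{lemma}\label{lem:eb}
If $X$ is a polytope, then Assumption~\ref{ass:growth} holds.
\end{lemma}
\begin{proof}
Fix $x^*\in X^*$, and let $N$ be the normal cone of $X$ at $x^*$. For $y\in Y$, put $r=r(x^*,y)$, so that $r_j=\max\{h_j(x^*),-y_j/c\}\in[-y_j/c,0]$. Then $L(x^*,y)\le f^*-\frac c2\|r\|^2$. Since $Y$ is bounded, $y_j=\cO(|r_j|)$ for every inactive constraint $j$.

Let $v$ be the projection of
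\[
-\nabla_xL(x^*,y)=-\nabla f(x^*)-\nabla h(x^*)^T(y+cr)
\]
onto the tangent cone of $X$ at $x^*$. As $X$ is polyhedral and $v$ is bounded, there is $t\in(0,1/\ell]$, independent of $y$, with $x^*+tv\in X$. Evaluating $L(\cdot,y)$ at this point gives
\[
D(y)\ge\frac c2\|r\|^2+\frac t2\|v\|^2,\qquad\text{where }\|v\|=\dist(-\nabla_xL(x^*,y),N).
\]

The set $\mathcal M$ of all multipliers consists of those $y\ge0$ that vanish on the inactive constraints and satisfy $-\nabla f(x^*)-\nabla h(x^*)^Ty\in N$. Hoffman's bound gives
\[
\delta:=\dist(y,\mathcal M)=\cO(\|r\|+\|v\|)=\cO(\sqrt{D(y)}).
\]
Finally, let $s=\min\{1,2\delta/\Lambda\}$. The point $(1-s)\Pi_{\mathcal M}(y)+sy^*$ lies in $Y^*$ and is within distance $4\delta$ of $y$.
\end{proof}

Let a call be the single step $x^{k+1}=\Pi_X(x^k-\gamma v^k)$, with $0<\gamma\le1/(2\ell)$. Here $v^k$ is the mean of $S_k$ conditionally independent unbiased estimates of $\nabla_xL(x^k,y^k)$, each with variance at most $\sigma^2$. As in \cite{WD}, each estimate may use one sample of $\xi$ and one random constraint.

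\begin{corollary}\label{cor:rm}
For this solver, the following statements hold for every $c>0$.
\begin{itemize}
\item[(i)] With the rule \eqref{ruleA} and $\sum_k1/S_k<\infty$, the conclusions of Theorem~\ref{thm:as} hold.
\item[(ii)] Suppose that $X$ is a polytope and $f$ is $\mu$-strongly convex. With the rule \eqref{ruleB} and any geometrically increasing $S_k$, the sequence $(x^k,y^k)$ converges R-linearly to a KKT point almost surely.
\item[(iii)] For the problems in \textup{(ii)}, a suitable constant $b_k$ and geometric $S_k$ give $\E(\|x^k-x^*\|^2)\le\eps$ with $\cO(1/\eps)$ samples and $\cO(\ln(1/\eps))$ multiplier updates.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\phi=L(\cdot,y^k)$ have minimizer $\hat x$ over $X$. Smoothness and Young's inequality give
\[
\phi(x^{k+1})\le\phi(x^k)+\ip{v^k}{x^{k+1}-x^k}+\frac{\|x^{k+1}-x^k\|^2}{2\gamma}+\gamma\|v^k-\nabla\phi(x^k)\|^2.
\]
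The point $x^{k+1}$ minimizes the right-hand side over $X$. Replacing it by $x^k+s(\hat x-x^k)$, with $s\in[0,1]$, yields
\[
\E(e_k\mid\cF^k)\le(1-s)G_k+\frac{s^2}{2\gamma}\|\hat x-x^k\|^2+\frac{\gamma\sigma^2}{S_k}.
\]
Thus Assumption~\ref{ass:solver} holds with $\nu_k=\gamma\sigma^2/S_k$ and $\omega(t)=\frac12\min\{t,\gamma t^2/\mathrm{diam}^2(X)\}$. This proves (i).

Under strong convexity, $\|\hat x-x^k\|^2\le2G_k/\mu$. The choice $s=\gamma\mu/2$ gives $\omega(t)=\eta t$ with $\eta=\gamma\mu/4$. Lemma~\ref{lem:eb} and Theorem~\ref{thm:linear} prove (ii).

For (iii), take $b_k=4/\eta$ for $k\ge0$, and put $\varrho=\frac\eta4\min\{1,\alpha c\}$. Inequality \eqref{Z} uses only that $b_k\ge4$ is nondecreasing, so it gives
\[
\E(Z_{k+1})\le(1-\varrho)\E(Z_k)+\cO(1/S_k).
\]
With $S_k=\lceil(1-\varrho/2)^{-k}\rceil$, we obtain $\E(Z_k)=\cO(1/S_k)$ and $\sum_{j\le k}S_j=\cO(S_k)$. The last assertion of Lemma~\ref{lem:convex} finishes the proof.
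\end{proof}

Parts (i) and (ii) use neither $\mu$ nor $\alpha$. Part (iii) tunes the schedule to these constants, as \cite{WD} does, and improves $\cO(\eps^{-1-q})$ to $\cO(\eps^{-1})$. All three parts allow $M\gg n$ and linearly dependent active constraints.

\section{Conclusions}\label{sec:concl}

We have shown that any expected descent in the subproblems suffices for the augmented Lagrangian method, once the dual step size responds to the observed residuals. A single rule is optimal up to a logarithmic factor for every modulus on problems with an augmented multiplier. A second rule converges linearly under dual quadratic growth.

Several questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:upper} can be removed, or whether one rule can have both of our guarantees. For convex problems, our lower bound covers moduli of quadratic or higher order. Faster solvers can benefit from dual acceleration, and we make no optimality claim in that regime. Finally, it would be useful to treat nonconvex subproblems for which the solver guarantees progress only toward stationarity.

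\end{document}
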